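# Selective Excitation by Band-Limited Trajectories in Two-Player Differential Games Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two players who learn their value functions with monomial bases observe the same state. We ask whether a state trajectory can make the first regressor persistently excited (PE) but not the second. If the spectrum of the trajectory is unrestricted, a rank test gives the answer. For sums of sinusoids with constant offsets, and for bounded band-limited trajectories in general, we prove that no algorithm does. This holds for a suitable fixed number of states and basis functions, even if the second basis is the first plus one monomial. Consequently, the number of sinusoids needed has no computable bound. For two states the band-limited problem is decidable, and exciting all monomials of total degree at most $D$ also excites those of degree at most $D$ in each state.

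**Index Terms**—Adaptive Dynamic Programming, Differential Games, Persistent Excitation, Undecidability.

## I. Introduction

Gradient-based adaptation converges exponentially exactly when its regressor is persistently excited (PE) [2]. For linear systems, this property is characterized by the richness of the input [3], [4]. For nonlinear regressors, guarantees exist for strict-feedback systems [5], randomly driven analytic systems [6] and, in an integral sense, conservative polynomial systems [7].

Karg et al. [1] study the monomial regressors of Adaptive Dynamic Programming (ADP) in nonzero-sum differential games. For a state that is a sum of sinusoids, they compute a set of exciting frequencies for each player. Intersecting these sets lets everybody learn. In a nonzero-sum game, however, the player who pays for the probing may not want the opponent to learn. This raises a question that seems not to have been asked: *can one player be excited without the other?* A single learner meets the same question when adding a basis function and asking whether every previously sufficient excitation remains sufficient.

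The closest earlier results come from logic. Polynomial equations are undecidable over polynomial rings [8], also when the only access to the variable is a nonconstancy condition [9]. They are undecidable over rings of exponential polynomials as well [10]. These results concern equations with prescribed coefficients. A failure of PE supplies just *one* equation, whose real coefficients are *arbitrary*. In particular, equations cannot be combined by summing their squares.

Our main contribution is that selective excitation of two players is nevertheless undecidable for the sums of sinusoids of [1], and for all bounded band-limited trajectories. The central step makes one equation with unknown coefficients enforce a whole system. We combine it with Denef's encoding of integers [8], von Staudt constructions as used by Mnëv [11], and the Wronskian argument of Brownawell and Masser [12]. We also show that the problem is decidable without spectral restrictions, and for two states.

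Section II formulates the problem. Section III contains the rank test and the undecidability theorem. Section IV describes what an excitation procedure can still achieve, and Section V gives examples.

## II. Problem Definition

*Definition 1 (cf. [2]):* A bounded continuous signal $\sigma$ is PE if there are $\alpha,T>0$ with
$$\int_t^{t+T}\sigma\sigma^\top\,\mathrm d\tau\succeq\alpha I\qquad\forall t\ge0. \tag{1}$$

In the setting of [1], player $i$ represents a value function as $\theta_i^\top\phi_i(x)$, where $x\in\mathbb R^n$. During policy evaluation the weight error obeys
$$\dot{\tilde\theta}_i=-\eta_i\sigma_i\sigma_i^\top\tilde\theta_i,\qquad \sigma_i=\frac{\mathrm d}{\mathrm dt}\phi_i(x(t)),\qquad\eta_i>0. \tag{2}$$

*Assumption 1:* The entries of $\phi_i$ form a finite nonempty set $\Phi_i$ of nonconstant monomials. We write $\Phi_i^+=\Phi_i\cup\{1\}$.

*Definition 2:* A trajectory $x$ is

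- *regular* if it is $C^2$ and $x,\dot x,\ddot x$ are bounded for $t\ge0$;
- *band-limited* if it is bounded and continuous on $\mathbb R$ and its spectrum, the support of its distributional Fourier transform, is compact;
- a *multisine* if $x(t)=\sum_{j=1}^m(g_j\sin\omega_jt+\bar g_j\cos\omega_jt)$ with $g_j,\bar g_j\in\mathbb R^n$ and $\omega_j\in\mathbb R$.

As in [1, Assumption 2], a frequency may be zero. Multisines are band-limited, and band-limited trajectories are regular. Rescaling time preserves PE, so prescribing a positive cutoff frequency would not change the following problem.

*Problem 1:* Given $\Phi_1$ and $\Phi_2$, decide whether a class in Definition 2 contains a *selective* trajectory, that is, one for which $\sigma_1$ is PE and $\sigma_2$ is not.

We first express PE through linear independence.

*Definition 3:* Let $E$ be a finite set of monomials and $y$ a trajectory. A *relation* of $E$ on $y$ is a vector $c\in\mathbb R^E$ with $\sum_{e\in E}c_e\,e(y(t))\equiv0$. It is *full* if no $c_e$ is zero. The set $E$ is *independent* on $y$ if its only relation is zero. It is a *circuit* if it is dependent and its proper subsets are independent. Equivalently, its relations are the multiples of one full relation.

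A *limit trajectory* of a regular $x$ is a function $y:\mathbb R\to\mathbb R^n$ such that $x(t_j+\cdot)\to y$ in $C^1$ on compact intervals for some $t_j\to\infty$.

*Lemma 1:* Let $x$ be regular. Then $\sigma_i$ is PE iff $\Phi_i^+$ is independent on every limit trajectory. If $x$ is periodic or a multisine, this holds iff $\Phi_i^+$ is independent on $x$. If $x$ is band-limited, so are its limit trajectories.

*Proof:* See Appendix A. ∎

## III. Conditions for Selective Excitation

We begin with regular trajectories. Suppose that all elements of $\Phi_2$ are powers of one monomial $\mu$, chosen so that its exponents have greatest common divisor one. Then $\Phi_2^+$ is dependent on a continuous trajectory iff $\mu$ is constant on it. By Lemma 1 we may replace $\Phi_2$ by $\{\mu\}$, and we do so for the following test.

Let $d_i$ be the largest degree in $\Phi_i$, and put $f_c=\sum_{e\in\Phi_2^+}c_e\,e$. Let $\Gamma(c)$ be the matrix that maps a polynomial $g$ of degree at most $d_1-d_2$ to the coefficients of $f_cg$ outside $\Phi_1^+$. If $d_1<d_2$, it has no columns and counts as having full column rank.

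*Theorem 1:* A selective regular trajectory exists iff $\Gamma(c)$ has full column rank for some real $c$. In that case it can be chosen smooth and periodic.

*Proof:* Suppose that $\Gamma(c)$ always has a nonzero kernel and that $\sigma_2$ is not PE. By Lemma 1, some $f_c\ne0$ vanishes on a limit trajectory. For a kernel element $g\neq0$, the nonzero polynomial $f_cg$ lies in the span of $\Phi_1^+$ and vanishes there too. Hence $\sigma_1$ is not PE.

Conversely, suppose that the rank is full for one $c$. It is then full for generic $c$. The complex hypersurface $f_c=0$ is also irreducible for generic $c$. If $\Phi_2=\{\mu\}$, it is a coset of a connected torus. Otherwise the image of $\phi_2$ has dimension at least two, and Bertini's theorem states that the preimage of a generic hyperplane under such a map is irreducible [13, Théorème 6.3].

The real $c$ for which $f_c$ has a real zero with nonzero gradient form a nonempty open set. Choose a generic $c$ in this set. Then $f_c$ is irreducible of degree $d_2$. Near that zero, its real zero set is a smooth $(n-1)$-dimensional disc $U$, which is Zariski dense in the hypersurface. Every polynomial vanishing on $U$ is therefore a multiple of $f_c$.

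By the rank condition, no nonzero multiple of $f_c$ lies in the span of $\Phi_1^+$. Thus $\Phi_1^+$ is independent on $U$, and hence on a finite subset of $U$. A smooth closed curve in $U$ through this subset is selective by Lemma 1. ∎

*Remark 1:* Let $\Phi_1\subsetneq\Phi_2$, where $\Phi_2$ does not consist of powers of one monomial. Then $\Gamma(c)$ has no column or one generically nonzero column. A selective smooth periodic trajectory always exists.

We now turn to the ring $\mathcal B$ of real scalar band-limited signals. Let $\operatorname{bw}(f)$ be the largest point of the spectrum of $f$, with $\operatorname{bw}(0)=-\infty$.

*Lemma 2:* The ring $\mathcal B$ consists of the entire functions of exponential type that are real and bounded on $\mathbb R$. It is closed under differentiation, and:

(a) $\operatorname{bw}(f+g)\le\max\{\operatorname{bw}(f),\operatorname{bw}(g)\}$ and $\operatorname{bw}(\dot f)\le\operatorname{bw}(f)$.

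(b) $\operatorname{bw}(fg)=\operatorname{bw}(f)+\operatorname{bw}(g)$. For $f\neq0$ we have $\operatorname{bw}(f)\ge0$, with equality iff $f$ is constant.

(c) If $u,v\in\mathcal B$ and $u^2+v^2=1$, then $u+\mathrm iv=\mathrm e^{\mathrm i(\omega t+\varphi)}$ with real $\omega,\varphi$.

*Proof:* The description of $\mathcal B$ and the boundedness of derivatives are the classical theorems of Paley–Wiener–Schwartz and Bernstein [14], [15]. Part (a) is immediate.

By Titchmarsh's theorem of supports [14, Theorem 4.3.3], the convex hulls of the supports of compactly supported distributions add under convolution. Real signals have symmetric spectra, and a bounded signal with spectrum $\{\omega\}$ is a multiple of $\mathrm e^{\mathrm i\omega t}$. This proves (b). In (c), the identity $(u+\mathrm iv)(u-\mathrm iv)=1$ forces both factors to have one-point spectra. ∎

The next lemma places several sets of monomials in one basis without creating new relations. For finite sets $E_0,\dots,E_s$, let $D$ be the largest exponent of a single variable in them and let $\ell=\sum_j|E_j|$. Define
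$$M(E_0,\dots,E_s)=D+\ell^2. \tag{3}$$

*Lemma 3:* Let $x$ be band-limited, and suppose that the product $X$ of all its components is nonconstant. Let $M=M(E_0,\dots,E_s)$ and $g_j\in\operatorname{span}E_j$. If $\sum_jX^{jM}g_j(x)\equiv0$, then $g_j(x)\equiv0$ for every $j$.

*Proof:* We adapt the Wronskian argument of [12]. The relations of $\bigcup_jX^{jM}E_j$ are spanned by those of its circuits. It suffices to show that every circuit lies in one block $X^{jM}E_j$.

Let the signals $f_0,\dots,f_p$ form a circuit, with relation $\sum_ic_if_i=0$. No component of $x$ is zero, so $p\ge1$. If $f_i=\prod_jx_j^{a_{ij}}$, then $f_i^{(l)}=f_iR_{li}/X^l$, where
$$R_{0i}=1,\qquad R_{1i}=\sum_ja_{ij}\dot x_j\frac{X}{x_j},\qquad R_{l+1,i}=X\dot R_{li}-l\dot XR_{li}+R_{1i}R_{li}.$$
By induction, $R_{li}\in\mathcal B$ and $\operatorname{bw}(R_{li})\le l\operatorname{bw}(X)$.

Differentiating the relation shows that the $p\times(p+1)$ matrix $(R_{li})$, $0\le l<p$, annihilates the vector $(c_if_i)_i$. Let $\Delta_i$ be its minor without column $i$. Up to a nonzero factor, this is the Wronskian of $p$ independent analytic functions. Hence $\Delta_i\ne0$ and $0\le\operatorname{bw}(\Delta_i)\le\binom p2\operatorname{bw}(X)$. Cramer's rule gives $c_if_i\Delta_j=\pm c_jf_j\Delta_i$, so Lemma 2(b) yields
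$$|\operatorname{bw}(f_i)-\operatorname{bw}(f_j)|\le\tbinom p2\operatorname{bw}(X)<\ell^2\operatorname{bw}(X). \tag{4}$$

A monomial in block $j$ has bandwidth between $jM\operatorname{bw}(X)$ and $(jM+D)\operatorname{bw}(X)$. Bandwidths in different blocks thus differ by at least $\ell^2\operatorname{bw}(X)$. By (4), the circuit lies in one block. ∎

Many simultaneous relations can express integer arithmetic, although their coefficients are unknown.

*Lemma 4:* From $P\in\mathbb Z[\kappa_0,\dots,\kappa_r]$ and an integer $k\ge1$, one can compute finite lists $\mathcal E,\mathcal I$ of sets of monomials in variables $x_1,\dots,x_\nu$ with the following properties.

(a) If $P(k,\cdot)$ has a zero in $\mathbb Z^r$, there is a $2\pi$-periodic multisine with nonconstant components on which every $E\in\mathcal E$ is a circuit and every $I\in\mathcal I$ is independent.

(b) If, on some band-limited trajectory, every $E\in\mathcal E$ has a full relation and every $I\in\mathcal I$ is independent, then $P(k,\cdot)$ has a zero in $\mathbb Z^r$.

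(c) Every set has two to four elements, and $\{1,x_1\}\in\mathcal I$. The lists depend on $k$ only through one monomial $x_1^k$. All other monomials have degree at most two.

*Proof:* See Appendix B. ∎

A single opponent provides only one relation. Merging the sets of $\mathcal E$ by Lemma 3 does not help, since the merged set is dependent as soon as *one* of them is. We need a single circuit that forces *all* of them to be dependent. The construction uses one more state to express a divisibility. It was suggested by the rigidity of lacunary expressions in Zannier's work [16].

*Lemma 5:* Let $E_0,\dots,E_s$ be sets of at least two monomials in $x_1,\dots,x_\nu$. One can compute a set $C$ of $2+\sum_j|E_j|$ monomials in $x_1,\dots,x_\nu,z$, with $z\in C$, such that the following holds for every band-limited $x$ with nonconstant $X=x_1\cdots x_\nu$.

(a) If every $E_j$ is a circuit on $x$, then $C$ is a circuit on $(x,z)$ for some nonzero signal $z$ that is a polynomial in $x$.

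(b) If $C$ has a full relation on $(x,z)$ for some $z\in\mathcal B$, then every $E_j$ has a full relation on $x$.

*Proof:* Pick $e_j\in E_j$ and let $M=M(E_0,\dots,E_s)$. Put
$$F=\{X^{jM}e_j:0\le j\le s\},\qquad G=\bigcup_jX^{jM}(E_j\setminus\{e_j\}).$$
With $L=M(F,F,G)$ and $Y=X^L$, define
$$C=\{z,\ zY\}\cup F\cup Y^2G. \tag{5}$$

(b) After normalization, a full relation reads $z(Y-\gamma)=f+Y^2g$. Here $\gamma\ne0$, and $f$ and $g$ are combinations of $F$ and $G$ with no zero coefficient. Therefore
$$f+\gamma^2g=(Y-\gamma)\bigl(z-(Y+\gamma)g\bigr). \tag{6}$$
Every exponent in $F\cup G$ is smaller than $L$. The left-hand side of (6) thus has bandwidth below $L\operatorname{bw}(X)=\operatorname{bw}(Y-\gamma)$. By Lemma 2(b), it is zero. Lemma 3 splits the identity $f+\gamma^2g=0$ into a full relation for each $E_j$.

(a) By Lemma 3, each of $F$ and $G$ is independent on $x$. In particular, the signal $p=\sum_jX^{jM}e_j(x)$ is nonzero. It is a combination of $F$ with no zero coefficient. Since each $E_j$ is a circuit, it is also such a combination of $G$. For $z=(Y+1)p\neq0$, the identity
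$$zY-z+p-Y^2p=0$$
is therefore a full relation of $C$.

Consider any relation $a\,zY+b\,z+f+Y^2g=0$ with $f\in\operatorname{span}F$ and $g\in\operatorname{span}G$. It can be written as
$$(bp+f)+Y(a+b)p+Y^2(ap+g)=0.$$
Lemma 3, applied to $F,F,G$, gives $b=-a$, $f=ap$ and $g=-ap$. Since $F$ and $G$ are independent, $a$ determines the relation. Hence $C$ is a circuit. ∎

We can now prove the main result.

*Theorem 2:* Let $S$ be a recursively enumerable set of positive integers. There are integers $n,h$ and an algorithm that assigns to each $k\ge1$ two bases $\Phi_1\subset\Phi_2$ in $n$ states, with $|\Phi_1|=h$ and $|\Phi_2|=h+1$, such that:

(a) if $k\in S$, some $2\pi$-periodic multisine is selective;

(b) if $k\notin S$, no band-limited trajectory is selective.

In particular, for suitable fixed $n$ and $h$, Problem 1 is undecidable for periodic multisines, for multisines and for band-limited trajectories.

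*Proof:* By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is an integer polynomial $P$ such that $k\in S$ iff $P(k,\cdot)$ has an integer zero. Take $\mathcal E,\mathcal I$ from Lemma 4, and let $C$ be the set that Lemma 5 assigns to $\mathcal E$. The state is $(x,z)$, so $n=\nu+1$.

Put $Z=zX$, $H_0=\{1,Z\}$ and $H_1=C$. Let $H_2,\dots,H_q$ list the members of $\mathcal I$ and the sets $C\setminus\{e\}$, $e\in C$. With $M=M(H_0,\dots,H_q)$, define
$$\Phi_2^+=\bigcup_{j=0}^qZ^{jM}H_j,\qquad\Phi_1=\Phi_2\setminus\{Z^Mz\}. \tag{7}$$
The blocks are disjoint. By Lemma 4(c), neither $n$ nor the number of monomials depends on $k$.

(a) Take $x$ from Lemma 4(a) and $z$ from Lemma 5(a). Then $(x,z)$ is a $2\pi$-periodic multisine, $Z$ is nonconstant and $C$ is a circuit. Hence $\Phi_2^+$ is dependent. Every block of $\Phi_1^+$ is independent, so $\Phi_1^+$ is independent by Lemma 3. By Lemma 1, the trajectory is selective.

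(b) Suppose that a selective band-limited trajectory exists. Lemma 1 provides a band-limited $(x,z)$ on which $\Phi_1^+$ is independent and $\Phi_2^+$ is dependent. Then every $H_j$ with $j\ne1$ is independent. In particular, $Z$ is nonconstant, so Lemma 3 applies and shows that $C$ is dependent. Its proper subsets are independent, so it is a circuit.

No component is zero, and $x_1$ is nonconstant because $\{1,x_1\}\in\mathcal I$. Thus $X$ is nonconstant. Lemma 5(b) gives a full relation for every $E\in\mathcal E$, and Lemma 4(b) gives $k\in S$.

The last assertion follows by choosing an undecidable $S$. ∎

*Remark 2:* The basis $\Phi_2$ in (7) contains $Z$ and $Z^Mz$, which are not powers of one monomial. By Remark 1, every instance in Theorem 2 has a selective smooth periodic trajectory. The undecidability is caused entirely by the restriction on the spectrum.

## IV. Consequences for Excitation Procedures in ADP

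The procedure of [1] starts from a chosen number $m$ of frequency variables, and [1, Remark 1] suggests increasing $m$ after a failure. For selective excitation, each stage of such a search can be carried out exactly.

*Proposition 1:* Given $\Phi_1,\Phi_2$ and $m$, it is decidable whether a selective multisine with $m$ frequencies exists. However, no computable function of $(\Phi_1,\Phi_2)$ bounds the least such $m$ on all solvable instances.

*Proof:* Let $d$ bound the degrees in both bases. Each monomial expands as $\sum_la_l\,\mathrm e^{\mathrm i\,l^\top\omega t}$, where $l\in\mathbb Z^m$, $\|l\|_1\le d$, and the $a_l$ are polynomials in the amplitudes. Group the indices $l$ by the value of $l^\top\omega$. There are finitely many possible groupings, each described by linear equations and inequations in $\omega$. A combination of monomials vanishes iff its coefficients sum to zero in each group.

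By Lemma 1, the existence of a selective multisine is thus a first-order sentence over the real field. Such sentences are decidable [18]. A computable bound on $m$ would then decide Problem 1 for multisines, contradicting Theorem 2. ∎

For two states, the search can be stopped.

*Theorem 3:* Let $n=2$, and let $D$ be the largest exponent of a single state in $\Phi_2$.

(a) If a selective band-limited trajectory exists, then so does a selective multisine with frequencies in $\{0,1,\dots,D\}$. Hence Problem 1 is decidable for two states.

(b) If $\Phi_1$ contains all monomials of total degree $1,\dots,D$, no band-limited trajectory is selective.

*Proof:* See Appendix C. ∎

By part (b), a band-limited planar trajectory that excites the $D(D+3)/2$ monomials of the total-degree basis excites all $D(D+2)$ monomials of the tensor-product basis.

The exponents in Theorem 2 are large. They can be traded for more players and states.

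*Proposition 2:* Let the numbers of players and states be part of the input, and let each basis have at most four monomials, of degree at most three. It is undecidable whether some multisine excites exactly a prescribed set of players.

*Proof:* Apply Lemma 4 with $k=1$ to a polynomial $P$ that does not involve $\kappa_0$. The players to be excited receive the bases $\{x_1\}$, $x_1I$ and $x_1(E\setminus\{e\})$, for $I\in\mathcal I$ and $e\in E\in\mathcal E$. The other players receive the bases $x_1E$.

The first player is excited iff $x_1$ is nonconstant. In that case, Lemma 2(b) shows that $x_1g$ with $g\in\mathcal B$ is constant only for $g=0$. A basis $x_1H$ is then excited iff $H$ is independent. By Lemma 4, the required multisine exists iff $P$ has an integer zero, which is undecidable [17]. ∎

*Remark 3:* Theorem 2 also applies to the design of probing inputs. Consider the closed loop $\dot x=-x+\hat u$. For band-limited $\hat u$, every solution differs by a multiple of $\mathrm e^{-t}$ from the band-limited signal $\int_0^\infty\mathrm e^{-\tau}\hat u(t-\tau)\,\mathrm d\tau$, and so has the same limit trajectories. Conversely, any multisine $x_{\mathrm d}$ is the steady state for $\hat u=\dot x_{\mathrm d}+x_{\mathrm d}$. Hence the existence of a selective multisine or band-limited input is undecidable for this plant.

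*Remark 4:* Problem 1 concerns the exact loss of PE. If the rank test is passed, the Fourier partial sums of the trajectory in Theorem 1 converge in $C^1$. Along these multisines, the smallest eigenvalue of the integral in (1) over one period has a positive limit for player 1 and tends to zero for player 2. The opponent's degree of PE can thus be made arbitrarily small, even when it cannot be made zero.

## V. Examples

Let $n=2$. First take $\Phi_1=\{x_1^3,x_2^3,x_1x_2\}$ and $\Phi_2=\{x_1,x_2\}$. By the classical factorization of $a^3+b^3+c^3-3abc$, every nonzero $c_0+c_1x_1+c_2x_2$ divides
$$c_0^3+c_1^3x_1^3+c_2^3x_2^3-3c_0c_1c_2\,x_1x_2.$$
The $6\times6$ matrix $\Gamma(c)$ is therefore always singular. Although the bases are disjoint, every regular trajectory that excites player 1 also excites player 2.

Next take $\Phi_1=\{x_1,x_2,x_1^2,x_1x_2,x_2^2\}$ and $\Phi_2=\Phi_1\cup\{x_1^3\}$. The multisine $x=(\sin t,\sin^3t)$ is selective. It turns $\Phi_1^+$ into distinct powers of $\sin t$, whereas $x_1^3-x_2\equiv0$.

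Finally, keep this $\Phi_1$ and take $\Phi_2=\Phi_1\cup\{x_1^2x_2^2\}$. By Theorem 3(b), no band-limited trajectory is selective. The smooth periodic trajectory
$$x=\bigl(\sin t,\ (1+\sin^2t)^{-1/2}\bigr)$$
is selective, since it traces an arc of the irreducible quartic $x_2^2+x_1^2x_2^2=1$, which lies on no conic.

## VI. Conclusion

We have studied whether one monomial basis can be excited without another. For regular trajectories this is a question of linear algebra. For multisines and band-limited trajectories it is undecidable, even for bases that differ in one monomial. Design methods that excite all players, such as [1], therefore have no complete counterpart that excites only one. The band-limited problem is decidable for two states. We have not determined the least dimension in which it becomes undecidable, nor its status for two players with bases of bounded degree.

## Appendix A: Proof of Lemma 1

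If $\sigma_i$ is PE, inequality (1) passes to every limit trajectory $y$. Differentiating a nonzero relation of $\Phi_i^+$ on $y$ would contradict it.

If $\sigma_i$ is not PE, there are $s_j\ge0$ and unit vectors $a_j$ with $\int_{s_j}^{s_j+2j}(a_j^\top\sigma_i)^2\,\mathrm dt<1/j$. Put $t_j=s_j+j$. By the Arzelà–Ascoli theorem, a subsequence of $x(t_j+\cdot)$ converges to a limit trajectory $y$, and we may assume $a_j\to a\ne0$. Then $a^\top\phi_i(y)$ is constant, so $\Phi_i^+$ is dependent on $y$.

For a periodic trajectory or a multisine, $T^{-1}\int_t^{t+T}\sigma_i\sigma_i^\top\,\mathrm d\tau$ converges as $T\to\infty$, uniformly in $t$. The limit is singular iff $a^\top\sigma_i\equiv0$ for some $a\ne0$. This proves the second assertion.

Finally, the shifts of a band-limited trajectory have a common spectrum and a common bound. They converge to $y$ as tempered distributions, so $y$ is band-limited. ∎

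## Appendix B: Proof of Lemma 4

**Step 1. A system over $\mathcal B$.** Following the idea of [8], consider the equations
$$\begin{aligned}u^2+v^2&=1, & p_i^2+v^2q_i^2&=1\quad(1\le i\le r),\\ w&=1+(u-1)q_0, & P(q_0,\dots,q_r)&=(u-1)\varrho,\end{aligned} \tag{8}$$
with the side conditions that $u$ is nonconstant and $w=\lambda u^k$ for some real $\lambda$.

Suppose that they have a solution in $\mathcal B$. By Lemma 2(c), an affine change of time gives $u=\cos t$ and $v=\sin t$. The same lemma gives $q_i\sin t=\sin(\omega_it+\varphi_i)$ for $i\ge1$. Evaluation at $t=0$ and $t=\pi$ shows that $\varphi_i\in\pi\mathbb Z$ and $\omega_i\in\mathbb Z$. Hence $q_i(0)=\pm\omega_i$ is an integer.

The third equation at $t=0$ gives $\lambda=1$. Thus $q_0=1+u+\dots+u^{k-1}$ and $q_0(0)=k$. The last equation at $t=0$ now provides an integer zero of $P(k,\cdot)$.

Conversely, let $P(k,k_1,\dots,k_r)=0$ with integers $k_i$. Take $u,v,q_0$ as above, and set $w=u^k$, $p_i=\cos k_it$ and $q_i=\sin(k_it)/\sin t$. For $i\ge1$, $q_i$ is a polynomial in $u$ with value $k_i$ at $u=1$. Hence $u-1$ divides $P(q_0,\dots,q_r)$, and (8) has a solution in $2\pi$-periodic multisines.

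**Step 2. Nondegenerate operations.** Replace the constant $1$ in (8) by an unknown $o$ with $ou=u$. Since $\mathcal B$ has no zero divisors, this forces $o=1$. Expand the equations, move negative terms to the other side, and introduce unknowns for subexpressions and for copies. We obtain an equivalent system of equations of the forms $a=a'$, $a+a'=a''$ and $aa'=a''$, each in distinct unknowns.

Write every unknown $a$ as a difference $b_a-c_a$ of two variables. With the evident abbreviations, the three forms become
$$\begin{aligned}b+c'&=b'+c,\\ (b+b')+c''&=(c+c')+b'',\\ (bb'+c'')+cc'&=(bc'+b'')+cb'.\end{aligned} \tag{9}$$
Add two variables $\bar u,\bar w$ with $\bar u+c_u=b_u$ and $\bar w+c_w=b_w$. Give each sum and product in (9) its own variable, using the same variable for the two sides of an equation. The system is now a list of operations $\xi+\xi'=\xi''$ and $\xi\xi'=\xi''$, each in three distinct variables. This list does not depend on $k$.

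Call a sum *nondegenerate* if $1,\xi,\xi'$ are linearly independent over $\mathbb R$. Call a product nondegenerate if $1,\xi,\xi',\xi''$ are. We claim that the periodic solution of Step 1 extends to one in which all operations are nondegenerate.

First regard the $c_a$ as indeterminates and put $b_a=a+c_a$. In every product, the operands and the result have leading terms $c$, $c'$ and $cc'$. In every sum, one operand involves an indeterminate that the other lacks, and the other is not a real constant. Thus all operations are nondegenerate.

Every variable is a polynomial of degree at most one in each $c_a$. Its coefficients are multisines, whose bandwidths are bounded by some integer $K$. Substitute $\cos((2K+1)3^jt)$ for the $j$th indeterminate. By uniqueness of balanced ternary expansions, terms belonging to different products of indeterminates acquire disjoint spectra. The substitution is therefore injective on such polynomials, which proves the claim. In particular, all variables become nonconstant $2\pi$-periodic multisines.

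**Step 3. The lists.** This is a von Staudt construction, cf. [11]. Give every variable $\xi$ a companion $\hat\xi$. The variables and their companions are the states, with $x_1=\bar u$. The lists are as follows.

| Origin | Members of $\mathcal E$ | Member of $\mathcal I$ |
|---|---|---|
| each variable $\xi$ | $\{1,\xi,\hat\xi\}$ | none |
| $\xi+\xi'=\xi''$ | $\{\xi,\xi',\xi''\}$, $\{\hat\xi,\xi',\hat\xi''\}$, $\{\xi,\hat\xi',\hat\xi''\}$ | $\{1,\xi,\xi'\}$ |
| $\xi\xi'=\xi''$ | $\{\xi\xi',\xi''\}$, $\{\hat\xi\hat\xi',\xi,\xi',\hat\xi''\}$ | $\{1,\xi,\xi',\xi''\}$ |
| side conditions | $\{\bar w,\bar u^k\}$ | $\{1,\bar u\}$ |

Property (c) is evident.

For (a), take the solution of Step 2 and set $\hat\xi=\xi+1$. Each member of $\mathcal E$ has a full relation. For the four-element set it is $\hat\xi\hat\xi'=\xi+\xi'+\hat\xi''$. By nondegeneracy, each $E\in\mathcal E$ has rank $|E|-1$ and each $I\in\mathcal I$ is independent. This proves (a).

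For (b), note that multiplying states by nonzero constants preserves the hypotheses. The full relations of the sets $\{1,\xi,\hat\xi\}$ let us rescale so that $\hat\xi=\xi+1$ for all $\xi$.

For a sum, the first two relations give
$$\xi''=\alpha\xi+\beta\xi',\qquad\xi''+1=\gamma(\xi+1)+\delta\xi'.$$
Independence of $1,\xi,\xi'$ forces $\alpha=\gamma=1$. The third relation gives $\beta=1$ in the same way.

For a product, the first relation gives $\xi\xi'=\alpha\xi''$. The second then reads
$$\alpha\xi''+\xi+\xi'+1=\gamma(\xi''+1)+\delta\xi+\delta'\xi'.$$
Independence of $1,\xi,\xi',\xi''$ forces $\alpha=\gamma=1$.

All operations thus hold exactly, and the differences $b_a-c_a$ solve (8) with $u=\bar u$ and $w=\bar w$. The last row of the table gives the side conditions. By Step 1, $P(k,\cdot)$ has an integer zero. ∎

## Appendix C: Proof of Theorem 3

Suppose that a selective band-limited trajectory exists. By Lemma 1, there is a band-limited $y$ on which $\Phi_1^+$ is independent and some nonzero $f\in\operatorname{span}\Phi_2^+$ vanishes. In particular, $y$ is nonconstant. Entire functions have no zero divisors, so the complex polynomials vanishing on $y$ form a prime ideal. It is generated by a real, absolutely irreducible factor $f_0$ of $f$.

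The entire map $y$ lifts to the normalization of the affine curve $f_0=0$, and the lift is real on $\mathbb R$. By the uniformization theorem, the only smooth affine curves that admit a nonconstant holomorphic map from $\mathbb C$ are $\mathbb C$ and $\mathbb C\setminus\{0\}$. Our normalization has real points. It is therefore the projective line over $\mathbb R$ with one real point, two real points, or a pair of conjugate points removed.

Two real points are impossible. In that case the coordinate ring is $\mathbb R[\zeta,\zeta^{-1}]$, and both generators satisfy monic equations over $\mathbb R[x_1,x_2]$. Along the lift, they are thus entire functions of exponential type that are real and bounded on $\mathbb R$. Their product is $1$, so they are constant by Lemma 2(b), a contradiction.

In the other two cases the curve has a birational parametrization $(p_1,p_2)$ by real polynomials or by real trigonometric polynomials. Let $\delta_i$ be the number of poles of $x_i$, counted with multiplicity. It equals $\deg p_i$ in the first case and $2\deg p_i$ in the second. In both cases a generic linear combination of $x_1$ and $x_2$ has $\max\{\delta_1,\delta_2\}$ poles. Since $\delta_1=\deg_{x_2}f_0$ and $\delta_2=\deg_{x_1}f_0$, and since $f_0$ divides $f$,
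$$\deg f_0=\max\{\delta_1,\delta_2\}\le D. \tag{10}$$

Under the hypothesis of (b), $f_0$ would be a nonzero relation of $\Phi_1^+$ on $y$. This proves (b).

For (a), use the multisine $(p_1(\cos t),p_2(\cos t))$ in the first case and $(p_1(t),p_2(t))$ in the second. By (10), its frequencies lie in $\{0,\dots,D\}$. The polynomials vanishing on it are exactly the multiples of $f_0$. It has the same relations as $y$ and is selective by Lemma 1. Decidability follows from Proposition 1 with $m=D+1$, and from Theorem 1 for regular trajectories. ∎
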